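# On the gradient structure of finite-particle Stein variational gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field limit, Stein variational gradient descent is the gradient flow of the KL-divergence in a geometry determined by the kernel. We ask for which kernels the particle system itself is a gradient flow. Among translation-invariant kernels, this holds for all targets and all particle numbers if and only if the dimension is one and the kernel is the Laplace kernel, up to an additive constant. In dimension two and higher, every such kernel that is smooth off the diagonal admits a target for which three particles travel around a closed curve forever. In the exceptional case, the driving functional is an explicit entropy of the spacings between the particles. We use it to show that the Kolmogorov error of $N$ particles at time $t$ is at most of order $1/t+1/N$, up to logarithmic factors. The bound covers all finite Gaussian mixtures, involves no averaging over time or initial conditions, and is optimal in both terms.

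## 1. Introduction

A basic task in Bayesian computation is to approximate a distribution $\pi\propto e^{-V}$ on $\mathbb R^d$ whose normalising constant is unknown. Stein variational gradient descent (SVGD), due to Liu and Wang (2016), does so with a deterministic system of interacting particles. For a positive definite kernel $k(x,y)=h(x-y)$, the continuous-time dynamics is

$$
\frac{\mathrm dX^i_t}{\mathrm dt}=-\frac1N\sum_{j\ne i}\nabla h(X^i_t-X^j_t)-\frac1N\sum_{j=1}^N h(X^i_t-X^j_t)\nabla V(X^j_t),\qquad i=1,\dots,N, \tag{1}
$$

and the output is the empirical measure $\rho^N_t=\frac1N\sum_i\delta_{X^i_t}$. The term $j=i$ omitted from the first sum is zero whenever $h$ is differentiable at the origin.

The name of the method is justified in the limit $N\to\infty$, where the particle density follows the gradient flow of the KL-divergence in the *Stein geometry* (Liu, 2017; Duncan, Nüsken and Szpruch, 2023). Duncan et al. developed a second order calculus for this geometry. It led them to the kernels

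$$
k_{p,\sigma}(x,y)=\exp\left(-\frac{|x-y|^p}{\sigma^p}\right),\qquad p\in(0,2],\quad\sigma>0, \tag{2}
$$

and suggested that smaller values of $p$ are preferable. Their one-dimensional experiment with finitely many particles singled out the Laplace kernel $p=1$. It was far more accurate than $p=2$, and lowering $p$ further did not continue the improvement.

The Stein metric makes sense on empirical measures, but the KL-divergence is infinite there. This raises the question studied in this paper: *for which kernels is the particle system (1) itself a gradient flow?* Within the family (2), and for any $N\ge3$, the answer is $d=1$ and $p=1$. In that case the gradient structure determines the worst-case error of the algorithm up to logarithmic factors.

### 1.1 Previous work

The mean-field limit of SVGD was established by Lu, Lu and Nolen (2019), and its gradient structures were studied further by Chewi et al. (2020) and Nüsken and Renger (2023). Carrillo, Skrzeczkowski and Warnett (2024) proved the Stein-log-Sobolev inequality for weighted kernels whose Fourier transform decays quadratically. Chizat et al. (2026) obtained local rates for Riesz kernels on the torus, and a global exponential rate in the Coulomb case. These rates concern the mean-field equation.

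For finitely many particles, Shi and Mackey (2023) proved the rate $(\log\log N)^{-1/2}$ in kernel Stein discrepancy. Banerjee, Balasubramanian and Ghosal (2025) improved this to $t^{-1/2}+N^{-1/2}$ using the relative entropy of the joint law of the particles. Their method needs a random initial condition and controls time averages. It has been refined in discrete time by Z. Liu et al. (2026), and extended to Riesz kernels less singular than the Coulomb kernel by Teolis and de Hoop (2026). Balasubramanian, Banerjee and Korba (2026) compare time averages with their mean-field limit, uniformly in the horizon, at logarithmic or slower rates. Polynomial bounds without time averaging are known for finite-rank kernels, which control finitely many moments or features (T. Liu et al., 2023; Balasubramanian et al., 2026). We know of no earlier bound of order $N^{-1}$ for (1) in a metric that determines the distribution.

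The lack of a known objective function for (1) is one motivation for alternatives such as kernel Stein discrepancy descent (Korba et al., 2021). Franz et al. (2026) ask whether the related drift fields of generative modelling are Euclidean gradients.

Several of our ingredients are classical. The particle metric below is the landmark metric of Joshi and Miller (2000). Logarithms of spacings appear in entropy estimation (Vasicek, 1976; Ranneby, 1984) and in Lagrangian schemes for Wasserstein gradient flows (Matthes and Osberger, 2014). We bound the Kolmogorov distance by Stein's method (Stein, 1986), and borrow the ansatz of particles following one another along a single curve from celestial mechanics (Chenciner and Montgomery, 2000).

### 1.2 Our contribution

- We classify the translation-invariant kernels for which (1) is a gradient flow, allowing any Riemannian metric that does not depend on the target (Theorem 3).
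- For $d\ge2$ we construct periodic orbits for every translation-invariant kernel that is smooth off the diagonal. This rules out strict Lyapunov functions of any kind (Theorem 5).
- For the Laplace kernel on the line we prove a Kolmogorov bound of order $1/t+1/N$, up to logarithms, at every time and for arbitrary distinct initial positions. Every stationary configuration has error $O(1/N)$ (Theorem 6). Both orders are optimal (Proposition 7).

Section 2 fixes the notation. Sections 3, 4 and 5 present the three results in turn, and Section 6 discusses what remains open. Most proofs are collected in the appendices.

## 2. Assumptions and Preliminaries

Throughout, $N\ge2$ and the kernel is as follows.

**Assumption 1 (Assumptions on $k$).** We have $k(x,y)=h(x-y)$, where $h\in C(\mathbb R^d)\cap C^1(\mathbb R^d\setminus\{0\})$ is even and $h(0)=1$. The Gram matrix of any finite set of distinct points is strictly positive definite.

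The kernels (2) satisfy this assumption. We write $g=1-h$, so that $g(0)=0$ and $0<g\le2$ elsewhere. The reproducing kernel Hilbert space of $k$ is denoted by $\mathcal H_k$.

For $d\ge2$, let $\Omega_N$ be the set of configurations $x=(x_1,\dots,x_N)$ of distinct points. For $d=1$, let $\Omega_N=\{x_1<\dots<x_N\}$. In both cases $\Omega_N$ is open and connected. On $\Omega_N$ we define

$$
K_{ij}=h(x_i-x_j),\qquad b_i=\sum_{j\ne i}\nabla g(x_i-x_j),\qquad w=K^{-1}b,\qquad \bar V=\sum_iV(x_i),
$$

where $K$ acts on $(\mathbb R^d)^N$ by $(K\xi)_i=\sum_jK_{ij}\xi_j$. The system (1) becomes

$$
\dot x=-\frac1N K\left(\nabla\bar V-w\right). \tag{3}
$$

The Stein geometry measures a displacement by the smallest $\mathcal H_k^d$-norm of a vector field producing it. For particle velocities $\xi$, the reproducing property gives

$$
\min\left\{\|v\|^2_{\mathcal H_k^d}:\ v(x_i)=\xi_i\text{ for all }i\right\}=\xi\cdot K^{-1}\xi .
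$$

Thus $K^{-1}$ is the Stein metric on $\Omega_N$, and $w$ is the repulsive force measured in that metric.

We call a potential $V$ *admissible* if it is smooth and equals $|x|^2/2$ outside a compact set.

## 3. The particle system as a gradient flow

We do not prescribe the metric in advance. As in the mean-field theory, we only require it to be independent of the target.

**Definition 1 (Variational kernels).** The kernel $k$ is *$N$-variational* if there is a continuous Riemannian metric $G$ on $\Omega_N$ with the following property: for every admissible $V$, the right-hand side of (3) equals $-G^{-1}\nabla\mathcal F_V$ for some $\mathcal F_V\in C^1(\Omega_N)$.

It turns out that the Stein metric is the only candidate.

**Lemma 2.** *Any metric $G$ as in Definition 1 is a constant multiple of $K^{-1}$. The kernel is $N$-variational if and only if $w=\nabla S$ for some $S\in C^1(\Omega_N)$.*

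**Proof.** See Appendix A. ∎

Two particles always pass this test, with $S=\log g(x_1-x_2)$. Three particles almost never do.

**Theorem 3 (Classification).** *Under Assumption 1, the following are equivalent:*

1. *$k$ is $3$-variational.*
2. *$k$ is $N$-variational for every $N$.*
3. *$d=1$ and $h(x)=1-\kappa+\kappa e^{-|x|/\sigma}$ for some $\sigma>0$ and $\kappa\in(0,1]$.*

*In this case, for every $V\in C^1(\mathbb R)$, the system (1) reads $\dot x=-K\nabla\mathcal F$ with*

$$
\mathcal F(x)=\frac1N\sum_{i=1}^NV(x_i)-\frac1N\sum_{i=1}^{N-1}\log\left(1-e^{-(x_{i+1}-x_i)/\sigma}\right). \tag{4}
$$

*If $h$ and $\nabla h$ vanish at infinity, the three statements are also equivalent to $k$ being $N$-variational for some $N\ge3$.*

**Proof.** See Appendix A. ∎

The proof of necessity starts from a law of action and reaction: if $w$ is a gradient, symmetry forces $\sum_iw_i=0$. For three particles, this allows the equation $K\nabla S=b$ to be integrated and turns it into a functional equation for $h$.

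**Remark 4 (A discrete KL-divergence).** The two sums in (4) correspond to the potential and entropic parts of the KL-divergence. Let $\pi_i=\pi([x_i,x_{i+1}])$. We show in (20) that, up to an additive constant and a small error,

$$
\mathcal F\approx\sum_{i<N}\frac1N\log\frac{1/N}{\pi_i}.
$$

So $\mathcal F$ compares the target mass of each gap with its fair share $1/N$. Although all pairs of particles interact in (1), only neighbours interact in $\mathcal F$.

## 4. Periodic orbits in higher dimensions

Theorem 3 leaves room for a metric, or some other Lyapunov structure, tailored to each target. For $d\ge2$ this is impossible as well.

**Theorem 5 (Periodic orbits).** *Let $d\ge2$, and let $h$ satisfy Assumption 1 and be smooth away from the origin. Let $N=3$, or let $N\ge3$ be arbitrary if $h$ and $\nabla h$ vanish at infinity. Then there are an admissible potential $V$, a smooth embedding $\gamma:\mathbb R/\mathbb Z\to\mathbb R^d$ and a speed $\nu\ne0$ such that*

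$$
X^i_t=\gamma(\nu t+i/N),\qquad i=1,\dots,N,
$$

*solves (1).*

**Proof.** See Appendix B. ∎

The corresponding empirical measure is periodic and not constant. Hence no function of the configuration decreases strictly along all non-stationary solutions for this target. The theorem applies, for every $N\ge3$, to all the kernels (2) and to the Matérn and inverse multiquadric kernels.

## 5. Convergence for the Laplace kernel

In this section $d=1$ and $k(x,y)=e^{-|x-y|}$. Any fixed bandwidth $\sigma$ reduces to this case on rescaling space by $\sigma$ and time by $\sigma^2$.

**Assumption 2 (Assumptions on $V$).** The potential belongs to $C^3(\mathbb R)$, the derivatives $V''$ and $V'''$ are bounded, and there is $\alpha>0$ such that $xV'(x)\ge\alpha x^2$ for all large $|x|$.

No convexity is required. Every finite Gaussian mixture satisfies Assumption 2, because in each tail one component dominates the others exponentially.

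We normalise $V$ so that $\pi=e^{-V}$, write $\Pi$ for its distribution function, and set

$$
d_{\mathrm{Kol}}(\rho,\pi)=\sup_{z\in\mathbb R}\left|\rho((-\infty,z])-\Pi(z)\right| .
$$

From now on, the constants $C$, $C_1$, $C_2$ and those implicit in $O(\cdot)$ depend only on $V$.

**Theorem 6 (Convergence rate).** *Let Assumption 2 hold. Let the initial positions be distinct and lie in $[-R_0,R_0]$, where $R_0\ge1$. Then (1) has a unique global solution in $\Omega_N$, and the following hold.*

1. *For every $T>0$, with $R=R_0+\log(2+\min(T,N))$,*
$$
d_{\mathrm{Kol}}(\rho^N_T,\pi)\le CR^{12}\left(\frac1T+\frac1N\right). \tag{5}
$$
*The same bound holds for the Wasserstein-1 distance, with $R^{13}$ in place of $R^{12}$.*

2. *As $t\to\infty$, the solution approaches the set of stationary configurations in $\Omega_N$. Every such configuration satisfies $d_{\mathrm{Kol}}(\rho^N,\pi)\le C/N$. If $V$ is strictly convex, there is exactly one.*

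For comparison, $N$ independent samples from $\pi$ have Kolmogorov error of order $N^{-1/2}$.

Duncan et al. (2023, Section 6.1) showed that the mean-field equation for this kernel does not converge exponentially near equilibrium. The next result shows that (5) gives the correct worst-case rate, apart from the power of $R$.

**Proposition 7 (Optimality).** *Let Assumption 2 hold. For all $N\ge2$ and $T\ge C$, there is an initial configuration with $R_0\le C\log(2+\min(T,N))$ such that*

$$
d_{\mathrm{Kol}}(\rho^N_T,\pi)\ge\frac1C\left(\frac1T+\frac1N\right).
$$

**Proof.** See Appendix C. ∎

### 5.1 Dissipation and curvature

We deduce Theorem 6 from four lemmas. For $x\in\Omega_N$, put

$$
\ell_i=x_{i+1}-x_i,\qquad \pi_i=\pi([x_i,x_{i+1}]),\qquad I=\nabla\mathcal F\cdot K\nabla\mathcal F,\qquad \varepsilon=\sqrt I+\frac1N .
$$

By Theorem 3 we have $\dot{\mathcal F}=-I$ along solutions, so $I$ is the particle analogue of the Stein-Fisher information. It controls the error of every configuration.

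**Lemma 8.** *For all $x\in\Omega_N$, we have $d_{\mathrm{Kol}}(\rho^N,\pi)\le C\varepsilon$.*

In the remaining lemmas, $T$ and $R$ are as in Theorem 6. The first says that, to leading order, a gap widens when it carries less than its share of the target mass.

**Lemma 9 (Confinement and gaps).** *The solution exists in $\Omega_N$ for all times. On $[0,T]$ we have $\max_i|x_i|\le CR$ and*

$$
\dot\ell_i=2\left(\frac1N-\pi_i\right)+O(R\varepsilon\ell_i). \tag{6}
$$

*On $[1,T]$ we also have $N\ell_i\ge1/(CR)$.*

The next estimate takes the place of a Stein-log-Sobolev inequality.

**Lemma 10 (Energy and dissipation).** *There is a number $\mathcal F_*$, depending only on $V$, $N$ and $R$, such that $0\le\mathcal F-\mathcal F_*\le C_1R^4\varepsilon$ on $[1,T]$.*

These bounds make $I$ small at most times. To reach every time, we use that $-\dot I/2$ is the Hessian of $\mathcal F$ in the Stein metric, evaluated in the direction of motion. This Hessian is almost nonnegative even when $V$ is not convex.

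**Lemma 11 (Curvature).** *On $[0,T]$ we have $\dot I\le C_2R^4\varepsilon I$.*

**Proof of Lemmas 8–11.** See Appendix C. ∎

**Proof of Theorem 6.** Since $d_{\mathrm{Kol}}\le1$, we may assume $T\ge4$. Let $y=\mathcal F-\mathcal F_*-C_1R^4/N$. This function is nonincreasing. While it is positive on $[1,T]$, Lemma 10 gives $\dot y\le-y^2/(C_1R^4)^2$. Hence $y(t)\le C_1^2R^8/(t-1)$, and

$$
\int_{T/2}^TI\,\mathrm dt\le\mathcal F(X_{T/2})-\mathcal F_*\le CR^8\left(\frac1T+\frac1N\right). \tag{7}
$$

Let $\eta=\sqrt{I(T)}$. By Lemma 8, it suffices to bound $\eta$ by the right-hand side of (5). We may therefore assume that $\eta\ge1/N$ and that $\tau:=1/(4C_2R^4\eta)$ is at most $T/2$.

Whenever $I\le\eta^2$, Lemma 11 gives $\dot I\le2C_2R^4\eta^3=\eta^2/(2\tau)$. So $I$ cannot rise from below $\eta^2/4$ to $\eta^2$ within time $\tau$, and $I\ge\eta^2/4$ throughout $[T-\tau,T]$. The left-hand side of (7) is then at least $\eta/(16C_2R^4)$. This proves (5).

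For the Wasserstein bound, choose $L=CR$ so that the particles lie in $[-L,L]$. The distance is the $L^1$-norm of the difference of the distribution functions, and $[-L,L]$ contributes at most $2L\,d_{\mathrm{Kol}}$. By (16) below, $1-\Pi\le C\pi$ on $[0,\infty)$. Hence

$$
\int_L^\infty(1-\Pi)\le C(1-\Pi(L))\le C\,d_{\mathrm{Kol}},
$$

and the left tail is treated in the same way.

For the second part, fix $N$. By Lemma 9 the trajectory remains in a compact subset of $\Omega_N$. Since $\dot{\mathcal F}=-I$, LaSalle's principle shows that all its limit points have $I=0$, that is, they are stationary. Lemma 8 gives the bound $C/N$ at any such point. If $V$ is strictly convex, then $\mathcal F$ is strictly convex on the convex set $\Omega_N$ and has only one critical point. ∎

## 6. Conclusions

The gradient flow structure of SVGD generally belongs to the mean-field limit alone. Among translation-invariant kernels it survives at the particle level only for the Laplace kernel on the line, up to an additive constant, and for that kernel the algorithm attains the best order of Kolmogorov accuracy that $N$ points allow. This offers an explanation for the accuracy at $p=1$ reported by Duncan et al. (2023, Section 8). Their one-dimensional target satisfies Assumption 2, although they choose the bandwidth by the median heuristic and ours is fixed.

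Several questions remain open. We have not classified matrix-valued kernels or kernels that are not translation-invariant. We do not know whether the orbits of Theorem 5 can always be made attracting, or whether every non-variational kernel on the line admits a periodic orbit. The exponent of $R$ in (5) has not been optimised, and time discretisation is not treated.

## Appendix A. Proofs for Section 3

**Proof of Lemma 2.** If $w=\nabla S$, take $G=K^{-1}$ and $\mathcal F_V=(\bar V-S)/N$.

Conversely, let $G$ be as in Definition 1 and put $M=GK$. Comparing the potentials $V$ and $V+\phi$ shows that $M\nabla\bar\phi$ is a gradient for every $\phi\in C_c^\infty(\mathbb R^d)$. Near a given configuration the particles lie in disjoint balls, so there $\bar\phi$ can be any polynomial in the position of a single particle.

Let $z$ be one of the $Nd$ coordinates, and let $\mu$ be the 1-form given by the corresponding column of $M$. Taking $\bar\phi=z$ and $\bar\phi=z^2/2$, we see that $\mu$ and $z\mu$ are closed in the sense of distributions. Hence $\mathrm dz\wedge\mu=0$, so $\mu=m_z\,\mathrm dz$. As $\mu$ is closed, $m_z$ depends locally only on $z$. If $z$ and $z'$ are coordinates of the same particle, the choice $\bar\phi=zz'$ gives $m_z=m_{z'}$.

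Thus $(M\xi)_i=m_i\xi_i$, where the scalar $m_i$ depends locally only on $x_i$. The sets $\{x\in\Omega_N:x_i=y\}$ are connected, so $m_i=m_i(x_i)$ globally.

Symmetry of $G=MK^{-1}$ gives $KM=MK$. Therefore $m_i(x_i)=m_j(x_j)$ whenever $h(x_i-x_j)\ne0$. In particular $m_i(y)=m_{i+1}(y')$ for all sufficiently close distinct points $y,y'$, with $y<y'$ if $d=1$. By continuity, all the $m_i$ equal one constant $m>0$. Hence $G=mK^{-1}$, and (3) gives $w=\nabla(\bar V-N\mathcal F_V/m)$. ∎

**Proof of Theorem 3.** Statement 2 clearly implies statement 1.

*Step 1: statement 3 implies statement 2.* By scaling we may take $\sigma=1$. Put $\ell_j=x_{j+1}-x_j$ and

$$
S=\sum_{j<N}\log(1-e^{-\ell_j}),\qquad r_j=\frac1{e^{\ell_j}-1},\qquad r_0=r_N=0 .
$$

Then $\partial_jS=r_{j-1}-r_j$, and summation by parts gives

$$
(K\nabla S)_i=\sum_{j<N}r_j\left(K_{i,j+1}-K_{ij}\right).
$$

The summand equals $\kappa e^{-|x_i-x_j|}$ for $j<i$ and $-\kappa e^{-|x_i-x_{j+1}|}$ for $j\ge i$. The sum is therefore $b_i$. This proves $w=\nabla S$, and hence (4).

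*Step 2: integrating the three-particle equation.* Assume that $w=\nabla S$ on $\Omega_3$. Since $w$ is invariant under a common translation of the particles, such a translation changes $S$ by a constant. Differentiating in the translation shows that $\sum_iw_i$ is a constant vector.

The involution $\iota(x_1,x_2,x_3)=(-x_3,-x_2,-x_1)$ preserves $\Omega_3$, and $w_i\circ\iota=-w_{4-i}$. The constant vector is therefore zero:

$$
\nabla_1S+\nabla_2S+\nabla_3S=0. \tag{8}
$$

Moreover $S\circ\iota-S$ is constant, and it vanishes because $\iota$ is an involution. For $d\ge2$, the same argument applied to transpositions shows that $S$ is symmetric.

Write $g_{ij}=g(x_i-x_j)$. By (8), the equation $K\nabla S=b$ reads $-\sum_jg_{ij}\nabla_jS=b_i$. Adding the first two rows and using (8) again, we obtain

$$
\Delta_3\nabla_3S=\nabla_3\Delta_3,\qquad\text{where }\Delta_3=g_{13}+g_{23}-g_{12}.
$$

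Define $\Delta_1$ and $\Delta_2$ by permuting the indices. The same computation applies to them, so

$$
\nabla_i\left(\Delta_ie^{-S}\right)=0,\qquad \Delta_i+\Delta_j=2g_{ij}\quad(i\ne j). \tag{9}
$$

*Step 3: the case $d\ge2$ is impossible.* The set $\mathbb R^d\setminus\{x_1,x_2\}$ is connected. By (9) and the symmetries of $S$, there is a continuous even function $a$ on $\mathbb R^d\setminus\{0\}$ such that, with $a_{ij}=a(x_i-x_j)$,

$$
\Delta_1=a_{23}e^S,\qquad\Delta_2=a_{13}e^S,\qquad\Delta_3=a_{12}e^S .
$$

Hence $2g_{12}=(a_{23}+a_{13})e^S$ and $2g_{23}=(a_{12}+a_{13})e^S$, which gives

$$
g_{12}(a_{12}+a_{13})=g_{23}(a_{23}+a_{13}).
$$

Let $x_1\to x_2$ with $y=x_2-x_3$ fixed. We find that $L=\lim_{z\to0}g(z)a(z)$ exists and equals $2g(y)a(y)$, for every $y\ne0$. Letting $y\to0$ gives $L=2L$. Thus $a\equiv0$, and so $g\equiv0$, contradicting Assumption 1.

*Step 4: the case $d=1$.* Put $s=x_2-x_1$ and $t=x_3-x_2$. By (9) and $S\circ\iota=S$, there are continuous functions $a$ and $c$ on $(0,\infty)$ with

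$$
\Delta_1=a(t)e^S,\qquad\Delta_2=c(s+t)e^S,\qquad\Delta_3=a(s)e^S .
$$

Taking $s=t$ in $2g(s+t)=(a(s)+a(t))e^S$ shows that $a>0$. Eliminating $e^S$ from the three identities $\Delta_i+\Delta_j=2g_{ij}$ gives, for all $s,t>0$,

$$
g(s)a(s)-g(t)a(t)=-(g(s)-g(t))\,c(s+t), \tag{10}
$$

$$
(g(s+t)-g(t))\,a(s)=g(t)a(t)-g(s+t)\,c(s+t). \tag{11}
$$

Let $s\to0$. By (10), the limit $L=\lim g(s)a(s)$ exists. By (11) at a point where $g'(t)\ne0$, so does $M=\lim s\,a(s)$. The two equations then give $L=g(a+c)$ and $Mg'=g(a-c)$ on $(0,\infty)$, that is,

$$
2ga=L+Mg',\qquad 2gc=L-Mg'.
$$

If $M=0$, the first identity gives $2L=L$ at the origin and then $a\equiv0$, which is false. So $M\ne0$, and (10) becomes

$$
g'(s)-g'(t)=-(g(s)-g(t))\,\chi(s+t),\qquad \chi=\frac{L/M-g'}{g}. \tag{12}
$$

Dividing by $s-t$ and letting $t\to s$ shows that $g''(s)=-g'(s)\chi(2s)$. By induction, $g$ is smooth on $(0,\infty)$.

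Applying $\partial_s-\partial_t$ to (12) gives $g''(s)+g''(t)=-(g'(s)+g'(t))\chi(s+t)$. Eliminating $\chi$,

$$
(g''(s)+g''(t))(g(s)-g(t))=g'(s)^2-g'(t)^2 .
$$

Now apply $\partial_s\partial_t$ to get $g'''(s)g'(t)=g'''(t)g'(s)$. Hence $g'''=\lambda g'$ for some constant $\lambda$.

Recall that $g$ is bounded, positive on $(0,\infty)$, and tends to zero at the origin. If $\lambda=0$, then $g$ is a bounded polynomial and must vanish. If $\lambda<0$, then $g$ is periodic and vanishes at its period. So $\lambda=\sigma^{-2}>0$, and boundedness gives $g(s)=\kappa(1-e^{-s/\sigma})$ with $\kappa>0$.

Finally, for $n$ increasingly separated points, the sum of the entries of the Gram matrix tends to $n^2(1-\kappa)+n\kappa$. This must be nonnegative for all $n$, so $\kappa\le1$.

*Step 5: from $N$ particles to three.* Suppose that $h$ and $\nabla h$ vanish at infinity and that $w$ is a gradient on $\Omega_N$. Fix $x_j=jn\,e_1$ for $j\ge4$, and let $n\to\infty$. The field $(w_1,w_2,w_3)$ is a gradient in $(x_1,x_2,x_3)$, and it converges locally uniformly on $\Omega_3$ to the three-particle force. That force therefore has zero integral along every closed curve, so it is a gradient. ∎

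## Appendix B. Proofs for Section 4

**Proof of Theorem 5.** For a smooth embedding $\gamma:\mathbb R/\mathbb Z\to\mathbb R^d$, define a loop in $\Omega_N$ by $\Gamma(\theta)=(\gamma(\theta+i/N))_{i=1}^N$, and set

$$
\mathcal A(\gamma)=\int_0^1w(\Gamma)\cdot\Gamma'\,\mathrm d\theta,\qquad\mathcal B(\gamma)=\int_0^1\Gamma'\cdot K(\Gamma)^{-1}\Gamma'\,\mathrm d\theta>0 .
$$

Shifting $\theta$ by $1/N$ permutes the particles cyclically, and $K$ and $w$ are equivariant under permutations. We use this symmetry in both steps.

*Step 1: some embedding has $\mathcal A(\gamma)\ne0$.* Suppose not, and let $J$ be the Jacobian of $w$. Embeddings form an open set in the $C^1$ topology. Hence, for every smooth $\xi:\mathbb R/\mathbb Z\to\mathbb R^d$, integration by parts and cyclic symmetry give

$$
0=\frac{\mathrm d}{\mathrm ds}\mathcal A(\gamma+s\xi)\Big|_{s=0}=N\int_0^1\xi\cdot\left[(J^\top-J)(\Gamma)\,\Gamma'\right]_N\,\mathrm d\theta .
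$$

So the last component of $(J^\top-J)(\Gamma)\Gamma'$ vanishes identically. By cyclic symmetry, all the components do.

For $d\ge2$, the diffeomorphisms of $\mathbb R^d$ act transitively on $N$-tuples of nonzero tangent vectors based at distinct points. Applying them to a circle, we can prescribe $\Gamma(0)\in\Omega_N$ and $\Gamma'(0)\in(\mathbb R^d\setminus\{0\})^N$ arbitrarily. Thus $J$ is symmetric everywhere, and the 1-form $\omega=\sum_iw_i\cdot\mathrm dx_i$ is closed.

For $d\ge3$, the space $\Omega_N$ is simply connected, so $\omega$ is exact. For $d=2$, the winding numbers $n_{ij}$ of the differences $x_i-x_j$, $i<j$, identify the first homology group of $\Omega_N$ with $\mathbb Z^{N(N-1)/2}$ (Arnold, 1969). Since $\omega$ is invariant under permutations, its integral along any loop is $c\sum_{i<j}n_{ij}$ for a single constant $c$. If $\gamma$ is a positively oriented round circle, all the $n_{ij}$ equal one. So $\mathcal A(\gamma)=0$ forces $c=0$, and $\omega$ is again exact.

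By Lemma 2, the kernel is $N$-variational. This contradicts Theorem 3.

*Step 2: construction of the target.* Take $\gamma$ with $\mathcal A(\gamma)\ne0$, and define

$$
\nu=\frac{\mathcal A(\gamma)}{N\mathcal B(\gamma)},\qquad f(\theta)=\left[w(\Gamma)-N\nu K(\Gamma)^{-1}\Gamma'\right]_N(\theta).
$$

By cyclic symmetry, the $i$-th component of the bracket is $f(\theta+i/N)$. Therefore

$$
N\int_0^1f\cdot\gamma'\,\mathrm d\theta=\mathcal A(\gamma)-N\nu\mathcal B(\gamma)=0. \tag{13}
$$

On a tubular neighbourhood of the curve, let $\gamma(\vartheta(y))$ be the point of the curve nearest to $y$, and put

$$
V(y)=\int_0^{\vartheta(y)}f\cdot\gamma'\,\mathrm d\theta+f(\vartheta(y))\cdot\left(y-\gamma(\vartheta(y))\right).
$$

This function is well defined by (13). It is smooth and satisfies $\nabla V\circ\gamma=f$. Using a cutoff that equals one near the curve, extend it to an admissible potential. Along $\Gamma$ we then have $-\frac1NK(\nabla\bar V-w)=\nu\Gamma'$, so $t\mapsto\Gamma(\nu t)$ solves (3). ∎

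## Appendix C. Proofs for Section 5

Assumption 2 implies $|V'(x)|\le C(1+|x|)$. Fix $x_*\ge\max(1,1/\alpha)$ such that $xV'(x)\ge\alpha x^2$ and $V'(x)^2+V''(x)\ge0$ for $|x|\ge x_*$.

We write $\operatorname{TV}$ for the total variation of a function. Integration by parts gives

$$
\left|\int f\,\mathrm d(\rho^N-\pi)\right|\le\operatorname{TV}(f)\,d_{\mathrm{Kol}}(\rho^N,\pi). \tag{14}
$$

For the Laplace kernel, $\mathcal H_k=H^1(\mathbb R)$ with $\|f\|_{\mathcal H_k}^2=\frac12\int(f^2+f'^2)$. Define

$$
u=-\sum_j\partial_j\mathcal F\;k(\cdot,x_j),\qquad u_i=u(x_i)=\dot x_i,\qquad\delta_i=u_{i+1}-u_i=\dot\ell_i .
$$

Then $u''=u$ away from the particles, $|u'|=|u|$ outside $[x_1,x_N]$, and

$$
\|u\|_\infty^2\le\|u\|^2_{\mathcal H_k}=I,\qquad\sum_i\frac{\delta_i^2}{\ell_i}\le\int u'^2\le2I . \tag{15}
$$

**Proof of Lemma 8.** For $z\in\mathbb R$, let

$$
\phi_z(x)=\frac{\Pi(\min(x,z))\,\bigl(1-\Pi(\max(x,z))\bigr)}{\pi(x)} .
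$$

With the left derivative taken at $z$, this function solves the Stein equation $\phi_z'-V'\phi_z=\mathbf 1_{(-\infty,z]}-\Pi(z)$ at every point. We first show that $\|\phi_z\|_{H^1}$, $\|\phi_z'\|_{L^1}$ and $\operatorname{TV}(\phi_z')$ are bounded uniformly in $z$.

Put $m_+=(1-\Pi)/\pi$ and $m_-=\Pi/\pi$. We have $m_+(x)=\int_0^\infty e^{V(x)-V(x+y)}\,\mathrm dy$, and for $x\ge x_*$ the integrand is at most $e^{-\alpha xy}$. Differentiating under the integral and using the bounds on $V''$ and $V'''$, we get

$$
m_+(x)\le\frac Cx,\qquad|m_+'(x)|+|m_+''(x)|\le C\int_0^\infty(y+y^2)e^{-\alpha xy}\,\mathrm dy\le\frac C{x^2},\qquad x\ge x_* . \tag{16}
$$

The analogous bounds hold for $m_-$ on $(-\infty,-x_*]$.

By reflection we may assume $z\ge0$. On $(-\infty,0]$ and on $[z,\infty)$, the function $\phi_z$ equals $m_-$ and $m_+$ respectively, times a factor in $[0,1]$. These intervals therefore contribute bounded amounts.

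On $[0,z]$ we have $\phi_z=\psi-(1-\Pi(z))m_+$, where $\psi=(1-\Pi(z))e^V$. The function $\psi$ is bounded in $C^2([0,x_*])$. If $z>x_*$, then on $[x_*,z]$ it is positive, increasing and convex, with

$$
\psi(z)=m_+(z)\le C/z,\qquad\psi'(z)=V'(z)m_+(z)\le C .
$$

Hence the integrals of $\psi^2$, $\psi'$, $\psi'^2$ and $\psi''$ over $[x_*,z]$ are bounded. The jump of $\phi_z'$ at $z$ has size one, so the uniform bounds follow.

Now let $\phi=\phi_z$. Recall that $N\partial_i\mathcal F=V'(x_i)+r_i-r_{i-1}$, where $r_i=1/(e^{\ell_i}-1)$ and $r_0=r_N=0$. Summation by parts and the reproducing property give

$$
\rho^N((-\infty,z])-\Pi(z)=\langle u,\phi\rangle_{\mathcal H_k}+\frac1N\left[\sum_{i\le N}\phi'(x_i)-\sum_{i<N}r_i\bigl(\phi(x_{i+1})-\phi(x_i)\bigr)\right].
$$

The first term is at most $C\sqrt I$ in absolute value. Since $0\le1/\ell_i-r_i\le1/2$, replacing $r_i$ by $1/\ell_i$ changes the bracket by at most $\frac12\|\phi'\|_{L^1}$. The $i$-th difference quotient differs from $\phi'(x_i)$ by at most the variation of $\phi'$ on $[x_i,x_{i+1}]$, and $|\phi'(x_N)|$ is at most its variation on $[x_N,\infty)$. So the bracket is bounded by $\operatorname{TV}(\phi')+\frac12\|\phi'\|_{L^1}\le C$. ∎

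**Proof of Lemma 9.** The vector field is locally Lipschitz on $\Omega_N$, so there is a unique maximal solution. Let $A=\sup_y(1-V'(y))e^y$, which is positive and finite. Whenever $x_N\ge x_*$,

$$
\frac{\mathrm d}{\mathrm dt}e^{x_N}=\frac1N\sum_{j<N}(1-V'(x_j))e^{x_j}-\frac1NV'(x_N)e^{x_N}\le A-\frac{e^{x_N}}N . \tag{17}
$$

Hence $e^{x_N(t)}\le e^{\max(R_0,x_*)}+A\min(t,N)$. Together with the reflected estimate for $x_1$, this gives $\max_i|x_i|\le CR$.

For $y$ away from the particles, put

$$
v(y)=\frac1N\sum_j\left(\operatorname{sgn}(y-x_j)-V'(x_j)\right)e^{-|y-x_j|}.
$$

Its one-sided limits are $v(x_i\pm)=\dot x_i\pm1/N$. Its derivative is $-B$, where

$$
B(y)=\int\beta_y\,\mathrm d\rho^N,\qquad\beta_y(z)=\left(1-\operatorname{sgn}(y-z)V'(z)\right)e^{-|y-z|}.
$$

Consequently,

$$
\dot\ell_i=\frac2N-\int_{x_i}^{x_{i+1}}B(y)\,\mathrm dy . \tag{18}
$$

We have $\|\beta_y\|_\infty+\operatorname{TV}(\beta_y)\le C(1+|y|)$. So (18) gives $\dot\ell_i\ge2/N-CR\ell_i$. This excludes collisions, proves global existence, and yields $N\ell_i\ge1/(CR)$ on $[1,T]$.

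Finally, $\pi'=-V'\pi$ implies

$$
\int\beta_y\,\mathrm d\pi=\int_{-\infty}^y(\pi+\pi')(z)\,e^{z-y}\,\mathrm dz+\int_y^\infty(\pi-\pi')(z)\,e^{y-z}\,\mathrm dz=2\pi(y).
$$

By (14) and Lemma 8, $B=2\pi+O(R\varepsilon)$ on $[x_1,x_N]$. Inserting this into (18) gives (6). ∎

We record some consequences, valid on $[0,T]$. We have $\sum_i\ell_i\le CR$, so (15), the Cauchy–Schwarz inequality and (6) give the first two of the bounds

$$
\sum_i|\delta_i|\le C\sqrt{RI},\qquad\sum_i\left|\pi_i-\frac1N\right|\le CR^2\varepsilon,\qquad\max_i\pi_i+\pi(\mathbb R\setminus[x_1,x_N])\le C\varepsilon . \tag{19}
$$

The third follows from Lemma 8, since the open intervals involved contain no particles.

**Proof of Lemma 10.** There is $\xi_i\in[x_i,x_{i+1}]$ with $\pi_i=\ell_ie^{-V(\xi_i)}$, and $|V(\xi_i)-V(x_i)|\le CR\ell_i$. Also $0\le\log\frac{\ell}{1-e^{-\ell}}\le\ell$ for all $\ell>0$. Therefore

$$
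V(x_i)-\log(1-e^{-\ell_i})=-\log\pi_i+O(R\ell_i).
$$

Summing over $i<N$ and using $|V(x_N)|\le CR^2$, we obtain

$$
\mathcal F=\frac{N-1}N\log N-\frac1N\sum_{i<N}\log(N\pi_i)+O\!\left(\frac{R^2}N\right). \tag{20}
$$

Since $-\log y\ge1-y$ and $\sum_i\pi_i\le1$, the middle term is at least $-1/N$. The lower bound thus holds with $\mathcal F_*=\frac{N-1}N\log N-CR^2/N$.

On $[1,T]$, Lemma 9 gives $N\pi_i\ge e^{-\Lambda}$ with $\Lambda=CR^2\ge1$. By convexity, $-\log y\le2\Lambda|1-y|$ for $y\ge e^{-\Lambda}$. So the middle term of (20) is at most $2\Lambda\sum_i|\pi_i-1/N|$, and (19) gives the upper bound. ∎

**Proof of Lemma 11.** Solving $f''=f$ on each gap and on the two outer half-lines gives the squared norm of the minimal interpolant of $\xi\in\mathbb R^N$:

$$
\xi\cdot K^{-1}\xi=\frac{\xi_1^2+\xi_N^2}2+\frac14\sum_{i<N}\left[(\xi_{i+1}-\xi_i)^2\coth\frac{\ell_i}2+(\xi_{i+1}+\xi_i)^2\tanh\frac{\ell_i}2\right].
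$$

Differentiating $I=\nabla\mathcal F\cdot K\nabla\mathcal F$ along $\dot x=-K\nabla\mathcal F$ yields

$$
\dot I=-2\,\dot x\cdot(\nabla^2\mathcal F)\,\dot x-\dot x\cdot\left(\tfrac{\mathrm d}{\mathrm dt}K^{-1}\right)\dot x .
$$

With $\theta_i=1/(4\sinh^2(\ell_i/2))$, this is the exact identity

$$
\dot I=-\frac2N\sum_iV''(x_i)u_i^2-\sum_{i<N}\theta_i\delta_i^2\left(\frac2N-\frac{\delta_i}2\right)-\sum_{i<N}\frac{\delta_i(u_i+u_{i+1})^2}{8\cosh^2(\ell_i/2)} . \tag{21}
$$

We treat the three terms separately.

*First term.* Since $V''$ and $V'''$ are bounded, $\operatorname{TV}(V''u^2)\le CI$. By (14) and Lemma 8, this term equals $-2\int V''u^2\,\mathrm d\pi+O(\varepsilon I)$.

*Third term.* By (15) and (19), it is $O(\sqrt R\,I^{3/2})$, and hence $O(R\varepsilon I)$.

*Second term.* By (6), we have $2/N-\delta_i/2=1/N+\pi_i+O(R\varepsilon\ell_i)$. We also have $0\le\ell_i^{-2}-\theta_i\le C$. Put $q_i=\delta_i/\ell_i$. Then (15) and (19) show that the second term equals

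$$
-\sum_{i<N}\left(\frac1N+\pi_i\right)q_i^2+O(R\varepsilon I).
$$

Define $\lambda:\mathbb R\to[0,1]$ to be $\lambda_i=(1-1/(N\pi_i))_+$ on the $i$-th gap and zero outside $[x_1,x_N]$. Then $1/N+\pi_i\ge(2-\lambda_i)\pi_i$.

On the $i$-th gap, $u''=u$ implies $|u'-q_i|\le\ell_i\sqrt I$, and so $|u'^2-q_i^2|\le2|\delta_i|\sqrt I+\ell_i^2I$. Outside $[x_1,x_N]$ we have $u'^2\le I$. It follows from (19) that

$$
\sum_{i<N}\left(\frac1N+\pi_i\right)q_i^2\ge\int(2-\lambda)\,u'^2\,\mathrm d\pi-CR^2\varepsilon I .
$$

*Conclusion.* Integration by parts gives $\int(u'^2+V''u^2)\,\mathrm d\pi=\int(u'-V'u)^2\,\mathrm d\pi$. This is the expression for the Hessian at equilibrium found by Duncan et al. (2023, Section 6.1). Collecting the three terms of (21),

$$
\dot I\le-2\int(u'-V'u)^2\,\mathrm d\pi+\int\lambda u'^2\,\mathrm d\pi+CR^2\varepsilon I .
$$

Since $\lambda\le1$, we have $\lambda u'^2\le2(u'-V'u)^2+2\lambda V'^2u^2$. The first part is absorbed by the negative term. For the second, (15) and (19) give

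$$
\int\lambda V'^2u^2\,\mathrm d\pi\le CR^2I\sum_i\left(\pi_i-\frac1N\right)_+\le CR^4\varepsilon I .
$$

This proves the lemma. ∎

**Proof of Proposition 7.** The empirical distribution function has jumps of size $1/N$ and $\Pi$ is continuous, so $d_{\mathrm{Kol}}\ge1/(2N)$ always. It therefore suffices to treat the case $N>MT$, where $M\ge1$ is a constant to be chosen.

Let $n=\lceil N/(MT)\rceil$, so that $1/(MT)\le n/N\le2/(MT)$, and let $D=3\log T$. We take $T$ large enough that $n<N$ and $D\ge x_*$. Start $n$ particles in $[2D,2D+1]$ and the others in $[-1,1]$. Write $z=x_{N-n}$ and $y=x_{N-n+1}$, and consider times $t\le T$ up to which $y\ge D$.

The particles to the right of $z$ contribute negatively to $\dot z$. The argument for (17) therefore gives $e^z\le CT$. Consequently,

$$
\dot y\ge-\sup_{s\le z}|V'(s)|e^{s-D}-\frac nN\sup_{s\ge y}\,(1+|V'(s)|)e^{y-s}\ge-\frac{C\log T}{T^2}-\frac{Cy}{MT},
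$$

with $C$ independent of $M$. Choose $M\ge4C$. For large $T$ we obtain $\dot y\ge-1/T-y/(4T)$, and hence $y(t)\ge2De^{-1/4}-1>D$.

By continuity, $y>D$ on all of $[0,T]$. Thus $\rho_T^N((D,\infty))\ge1/(MT)$. On the other hand, $\pi((D,\infty))\le Ce^{-\alpha D^2/2}\le1/(2MT)$ for large $T$. So $d_{\mathrm{Kol}}(\rho_T^N,\pi)\ge1/(2MT)$, which proves the claim. ∎
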